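# Sharp Hausdorff Bounds for the Exceptional Contamination Levels in Pointwise Regression with Generalized Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a covariate in $\mathbb R^d$ be perturbed, with known probability $\alpha<1$, by noise with known density $g$. For a locally $s$-Hölder regression function, the rate of the squared error at a point with exact covariates is $n^{-\theta_s}$, where $\theta_s=2s/(2s+d)$. Mou and Wu state this rate, up to a logarithm, when $1-\alpha+\alpha g^{ft}$ has no zeros. We determine how far that condition can be dropped. The regression errors are conditionally centred with bounded conditional variance, and their law may depend on the covariate. On the class of Mou and Wu, with nondegenerate constants, some $g$ makes the rate $n^{-\theta_s}$ unattainable at every $\alpha$ in a given set $A$ if and only if $\inf A>1/2$ and $A$ has zero Hausdorff measure of dimension $\kappa=2\theta_s$. If the second moment of the response is also bounded, the same holds with $\kappa=\theta_s$, so for every $g$ the rate is attainable at almost every $\alpha$. When $\kappa\le1$ and the noise has a finite moment of integer order $q$, the largest possible dimension of the exceptional set is $\min\{\kappa,d/q\}$.

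**Keywords:** Regression estimation; Partial contamination; Fourier zeros; Lower bound; Hausdorff measure

## 1. Introduction

We ask at how many contamination levels a regression function can be harder to estimate than it is with exact covariates. The observations $(W_j,Y_j)$, $j=1,\dots,n$, are independent copies of

$$Y=m(X)+\varepsilon,\qquad W=X+B\delta. \tag{1}$$

Here $X$ has an unknown density $f$ on $\mathbb R^d$, the noise $\delta$ has a known density $g$, and $B$ is a Bernoulli variable with known mean $\alpha$. The pair $(X,Y)$, $B$ and $\delta$ are independent. On the regression error we assume only

$$E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)\le\sigma^2. \tag{2}$$

The case $\alpha=1$ is errors-in-variables regression, treated by Fan and Truong [1] and Meister [2]. The case $\alpha=0$ is ordinary regression, where Stone [3] found the optimal rate $n^{-\theta_s}$, $\theta_s:=2s/(2s+d)$, for the squared error at a point. Throughout this paper $\alpha<1$.

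Write $f^{ft}(t)=\int f(u)e^{it\cdot u}du$ and $p=mf$. Then

$$Ee^{it\cdot W}=G_\alpha(t)f^{ft}(t),\qquad E\big(Ye^{it\cdot W}\big)=G_\alpha(t)p^{ft}(t),\qquad G_\alpha:=1-\alpha+\alpha g^{ft}.$$

Mou and Wu [4] divide by $G_\alpha$, which they assume has no zeros. For $\alpha<1$, they state the rate $(\ln n)n^{-\theta_s}$ for a data-driven bandwidth. Their assumption fails on a whole interval of levels whenever $g$ is symmetric and $g^{ft}$ takes a negative value. For uniform noise on $[-1,1]$ it fails for all $\alpha\ge\alpha_*\approx0.8215$.

We work on the function class of [4]. Fix $x\in\mathbb R^d$, the cube $Q=x+(-r,r)^d$, and positive constants $s,\sigma,C_0,\dots,C_3$. Let $\zeta_1$ be the set of laws of $(X,Y)$ that satisfy (2),

$$\|f\|_\infty+\|m^2f\|_\infty\le C_1,\qquad p\in L^1(\mathbb R^d),\qquad f(x)\ge C_2,$$

and, for $F\in\{f,p\}$ and $|\beta|=\lfloor s\rfloor$,

$$|\partial^\beta F(y)-\partial^\beta F(z)|\le C_0|y-z|^{s-\lfloor s\rfloor},\qquad y,z\in Q.$$

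Let $\zeta_2\subset\zeta_1$ consist of the laws that also satisfy $Em^2(X)\le C_3$. We always assume that the constants are nondegenerate, in the sense that $C_2<\min\{C_1,(2r)^{-d}\}$.

Using the criterion of [4], we call a rate $\rho_n$ *attainable* on $\zeta_\nu$ if some estimators $\hat m$ satisfy

$$\lim_{c\to\infty}\limsup_{n\to\infty}\ \sup_{\zeta_\nu}P\big[|\hat m-m(x)|^2\ge c\rho_n\big]=0 .$$

For $\nu\in\{1,2\}$ and $0<\theta\le\theta_s$, put

$$\mathcal E_\nu(g,\theta):=\{\alpha\in[0,1):\ n^{-\theta}\text{ is not attainable on }\zeta_\nu\},\qquad \kappa:=2\theta/\nu. \tag{3}$$

Partial contamination was introduced for density estimation by Hesse [5]. Lepski and Willer [6], [7] developed its minimax and adaptive theory, with upper bounds that assume $\inf|G_\alpha|>0$. Liu and Wu [8] studied pointwise wavelet estimators in the same model.

Fourier zeros have mainly been studied for $\alpha=1$. Devroye [9] obtained consistency by removing the frequencies near the zeros, and our estimator uses his device. Hall and Meister [10] showed that a zero of order $k$ limits the integrated squared risk to $n^{-1/(2k)}$. We borrow their idea of alternatives whose spectrum lies near a zero. Belomestny and Goldenshluger [11] and Goldenshluger and Kim [12] related pointwise rates to the multiplicity of periodic zeros and to the tails of $f$. The rates in [10]–[12] concern isolated zeros of known order on the line.

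Here $g$ is an arbitrary density on $\mathbb R^d$, so the zeros of $G_\alpha$ need not be isolated or have any order. Theorem 1 shows that the nonempty subsets of the sets $\mathcal E_\nu(g,\theta)$, as $g$ varies, are exactly the sets $A$ with $\inf A>1/2$ and $\mathcal H^\kappa(A)=0$. Consequently, the statement "for every $g$, the rate $n^{-\theta_s}$ is attainable at almost every $\alpha$" is true on $\zeta_2$ for all $s$, and it is true on $\zeta_1$ if and only if $s\le d/2$. Theorem 2 gives the exact effect of noise moments on the dimension of the exceptional set. Theorem 3 gives a data-driven version of the upper bound. We know of no earlier bound on the size of these exceptional sets.

## 2. Exceptional Levels

We write $a\lesssim b$ when $a\le Cb$ for a constant independent of $n$, of the bandwidth and of the law in the class. We write $a\asymp b$ when also $b\lesssim a$. Hausdorff measure and dimension are denoted by $\mathcal H^\kappa$ and $\dim_H$. By translation we take $x=0$. For $\alpha>0$,

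$$G_\alpha=\alpha\big(g^{ft}-z(\alpha)\big),\qquad z(\alpha):=1-1/\alpha .$$

The map $z$ is a diffeomorphism of $(0,1)$ onto $(-\infty,0)$, so it preserves Hausdorff dimension and $\mathcal H^\kappa$-null sets.

The first two lemmas give the upper bounds, and the next three give the lower bounds.

Let $K$ be a Schwartz function such that $K^{ft}$ is even, takes values in $[0,1]$, equals $1$ near the origin, and is supported in $[-1,1]^d$. Define the real function

$$L_h(w):=(2\pi)^{-d}\int_{\{|G_\alpha|>n^{-1/2}\}}e^{it\cdot w}\,\frac{K^{ft}(ht)}{G_\alpha(t)}\,dt$$

and the estimators

$$\hat p_h:=\frac1n\sum_{j=1}^nY_jL_h(W_j),\qquad \hat f_h:=\frac1n\sum_{j=1}^nL_h(W_j),\qquad \hat m_h:=\frac{\hat p_h}{\hat f_h},$$

with $\hat m_h=0$ if $\hat f_h=0$. Put

$$V_\alpha(\eta):=\mathrm{Leb}\{t:|G_\alpha(t)|\le\eta\},\qquad \mathcal N_\kappa(g):=\Big\{\alpha\in[0,1):\limsup_{\eta\downarrow0}\eta^{-\kappa}V_\alpha(\eta)=\infty\Big\}.$$

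By the Riemann–Lebesgue lemma, $V_\alpha(\eta)<\infty$ for $\eta<1-\alpha$.

**Lemma 1** Let $\nu,\theta,\kappa$ be as in (3), and let $\alpha\in[0,1)\setminus\mathcal N_\kappa(g)$. For all large $n$ and all $h,\mu\in(0,1]$,

$$\sup_{\zeta_\nu}P\big[|\hat m_h-m(0)|\ge\mu\big]\lesssim\mu^{-2}\Big(h^{2s}+\frac1{nh^d}+n^{-\theta}\Big). \tag{4}$$

In particular, $\mathcal E_\nu(g,\theta)\subset\mathcal N_\kappa(g)$.

**Proof** Let $\eta_0=(1-\alpha)/2$, and take $n$ so large that $\eta:=n^{-1/2}<\eta_0$. Note that $\eta^{\nu\kappa}=n^{-\theta}$, and that $\kappa<2/\nu$ because $\theta<1$. We have $V_\alpha(u)\lesssim u^\kappa$ on $(0,\eta_0]$. Splitting dyadically according to the size of $|G_\alpha|$ gives

$$\int_{\{\eta<|G_\alpha|\le\eta_0\}}|G_\alpha|^{-k}\lesssim\sum_{j\ge0}(2^j\eta)^{\kappa-k}\lesssim\eta^{\kappa-k}\qquad(k>\kappa). \tag{5}$$

*Bias.* With $K_h=h^{-d}K(\cdot/h)$,

$$E\hat p_h=(K_h*p)(0)-(2\pi)^{-d}\int_{\{|G_\alpha|\le\eta\}}K^{ft}(ht)p^{ft}(t)\,dt. \tag{6}$$

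Since $p^2\le C_1f$, we have $\|p\|_\infty\le C_1$ and $\|p\|_2^2\le C_1$. Let $T$ be the Taylor polynomial of $p$ at $0$ of degree $\lfloor s\rfloor$. Then $|p(u)-T(u)|\lesssim|u|^s$ on $Q$. Hence $T$ is uniformly bounded on $Q$, its coefficients are uniformly bounded, and the inequality extends to almost every $u\in\mathbb R^d$. As $K$ reproduces polynomials, $|(K_h*p)(0)-p(0)|\lesssim h^s$.

On $\zeta_1$, the square of the integral in (6) is $\lesssim V_\alpha(\eta)$, by the Cauchy–Schwarz inequality and Plancherel's theorem. On $\zeta_2$ it is $\lesssim V_\alpha(\eta)^2$, because $|p^{ft}|\le\|p\|_1\le C_3^{1/2}$. In both cases it is $\lesssim n^{-\theta}$.

*Variance.* We have $E(Y^2\mid X=u)f(u)\le(1+\sigma^2)C_1$. Conditioning on $B\delta$ therefore gives, for any $L\in L^2$,

$$E[Y^2L^2(W)]\le(1+\sigma^2)C_1\|L\|_2^2 .$$

Write $L_h=L'+L''$, where $L'$ is the part of the integral over $\{|G_\alpha|>\eta_0\}$. Then $\|L'\|_2^2\lesssim h^{-d}$. If $\nu=1$, then (5) with $k=2$ gives $n^{-1}\|L''\|_2^2\lesssim\eta^\kappa$. If $\nu=2$, then (5) with $k=1$ gives

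$$n^{-1}E[Y^2L''(W)^2]\le n^{-1}(C_3+\sigma^2)\|L''\|_\infty^2\lesssim\eta^{2\kappa}.$$

Thus in both cases

$$E|\hat p_h-p(0)|^2\lesssim h^{2s}+(nh^d)^{-1}+n^{-\theta}.$$

Replacing $Y$ by $1$ gives the same bound for $E|\hat f_h-f(0)|^2$.

*Ratio.* If $|\hat f_h-f(0)|\le C_2/2$, then

$$|\hat m_h-m(0)|\le\frac2{C_2}\Big(|\hat p_h-p(0)|+\frac{C_1}{C_2}|\hat f_h-f(0)|\Big).$$

So for $\mu\le1$ the event in (4) forces $|\hat p_h-p(0)|+|\hat f_h-f(0)|\gtrsim\mu$, and Markov's inequality proves (4). The last assertion follows with $h=n^{-1/(2s+d)}$ and $\mu^2=cn^{-\theta}$. ∎

**Lemma 2** For every density $g$ and every $\kappa>0$:

(i) $\mathcal N_\kappa(g)\subset[\alpha_0,1)$ for some $\alpha_0>1/2$;

(ii) $\mathcal H^\kappa(\mathcal N_\kappa(g))=0$;

(iii) if $\kappa\le1$ and $E|\delta|^q<\infty$ for an integer $q\ge1$, then $\mathcal H^{d/q}(\mathcal N_\kappa(g))=0$.

**Proof** Let $\varphi=\mathrm{Re}\,g^{ft}$. This function is continuous and vanishes at infinity. It exceeds $-1$ everywhere because $\delta$ has a density.

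(i) It follows that $\varphi\ge-a$ for some $a\in(0,1)$. For $\alpha<\alpha_0:=1/(1+a)$ we get $\inf|G_\alpha|\ge1-\alpha(1+a)>0$.

(ii) The measure $\Lambda(S):=\mathrm{Leb}\{\varphi\in S\}$ is finite on compact subsets of $(-\infty,0)$. For $\alpha>1/2$,

$$V_\alpha(\eta)\le\Lambda\big([z(\alpha)-2\eta,z(\alpha)+2\eta]\big). \tag{7}$$

We apply the usual covering argument [13]. Fix a compact set $J\subset(-\infty,0)$, a compact neighbourhood $J'\subset(-\infty,0)$ of it, and $M>0$. By (7), each point of $J\cap z(\mathcal N_\kappa(g))$ is the centre of arbitrarily short intervals $S\subset J'$ with $\Lambda(S)\ge M|S|^\kappa$. Among such intervals of length below any given bound, there is a disjoint family whose fivefold dilates cover the set. Hence

$$\mathcal H^\kappa\big(J\cap z(\mathcal N_\kappa(g))\big)\le5^\kappa\Lambda(J')/M .$$

Let $M\to\infty$, and then let $J$ exhaust $(-\infty,0)$.

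(iii) Now $\varphi\in C^q$. Suppose that $z_0<0$ is not a critical value of $\varphi$. For small $\eta_1$, the set $\{|\varphi-z_0|\le\eta_1\}$ is compact and contains no critical point. It is covered by finitely many cubes, on each of which one partial derivative of $\varphi$ is bounded away from zero. Fubini's theorem gives $\Lambda([z_0-\eta,z_0+\eta])=O(\eta)$.

By (7), $z(\mathcal N_\kappa(g))$ therefore consists of critical values. Federer's form of Sard's theorem [14, Theorem 3.4.3] states that the critical values of a $C^q$ function from $\mathbb R^d$ to $\mathbb R$ form an $\mathcal H^{d/q}$-null set. ∎

By a *box* we mean a set $I=t_0+\prod_{i=1}^d[-a_i,a_i]$ with $0<a_i\le1$. Its *size* is $v=a_1\cdots a_d$. A function is *$\eta$-small on $I$* if it agrees on $I$ with the Fourier transform of a complex measure $\tau$ of total variation $\|\tau\|\le\eta$.

**Lemma 3** For every $T>0$ there is $c>0$, depending only on $T$ and the class, with the following property. If $G_\alpha$ is $\sqrt{(1-\alpha)/n}$-small on a box of size $v$ with $|t_0|\le T$, then every estimator based on $n$ observations satisfies

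$$\sup_{\zeta_\nu}P\big[|\hat m-m(0)|^2\ge cv^\nu\big]\ge\frac14,\qquad\nu=1,2 .$$

**Proof** *Step 1: the perturbation.* Fix a Schwartz probability density $F$ with $F(0)>0$ and $\mathrm{supp}\,F^{ft}\subset[-1,1]^d$. Put

$$b(u)=vF(a_1u_1,\dots,a_du_d),\qquad \Delta(u)=b(u)\cos(t_0\cdot u),\qquad \tilde b=\frac12\Big(b+\frac{b*|\tau|}{\|\tau\|}\Big),$$

with $\tilde b=b$ if $\tau=0$. Both $b$ and $\tilde b$ are probability densities.

Let $\Gamma$ be the law of $B\delta$, so that $\Gamma^{ft}=G_\alpha$. The Fourier transform of $\phi(u)=b(u)e^{-it_0\cdot u}$ is supported in $I$, so $\phi*\Gamma=\phi*\tau$. Since $\Delta=\mathrm{Re}\,\phi$, we obtain

$$|\Delta|\le2\tilde b,\qquad|\Delta*\Gamma|\le2\|\tau\|\tilde b,\qquad \tilde b*\Gamma\ge(1-\alpha)\tilde b. \tag{8}$$

The functions $\tilde b$ and $\Delta$, and their derivatives up to order $\lfloor s\rfloor+1$, are bounded by $C_4v$, where $C_4$ depends only on $T,s,d$.

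*Step 2: two laws.* Choose $c_0$ with $C_2<c_0<\min\{C_1,(2r)^{-d}\}$. Let $f_0=c_01_{Q'}$, where $Q'\supset Q$ is a cube of volume $1/c_0$. Set

$$M=v^{-1/2}\ \text{ if }\nu=1,\qquad M=\min\{1,\sigma,C_3^{1/2}\}\ \text{ if }\nu=2 .$$

In both cases $Mv\le1$, $M^2v\le1$ and $(Mv)^2\asymp v^\nu$. For $\lambda\in(0,1/32]$ define laws $P_+$ and $P_-$ by

$$P_\pm(X\in du,\ Y=0)=(1-\lambda)f_0(u)\,du,$$

$$P_\pm(X\in du,\ Y=yM)=\frac\lambda2\Big(\tilde b(u)\pm\frac y2\Delta(u)\Big)du,\qquad y\in\{-1,1\}.$$

They are probability laws by (8), and they satisfy

$$f=(1-\lambda)f_0+\lambda\tilde b,\qquad p_\pm=\pm\frac{\lambda M}2\Delta,\qquad E(Y^2\mid X=u)f(u)=\lambda M^2\tilde b(u)\le\lambda C_4 .$$

Hence $\|f\|_\infty+\|m_\pm^2f\|_\infty\le c_0+2\lambda C_4$ and $f(0)\ge(1-\lambda)c_0$. The Hölder constants of $f$ and $p_\pm$ on $Q$ are $O(\lambda)$, and $E(Y^2\mid X)=O(\lambda)$ on $Q'$.

We can therefore fix $\lambda$, depending only on $T$ and the class, so that all conditions of $\zeta_1$ hold, except possibly the variance bound in (2) outside $Q'$. If $\nu=2$, that bound and $Em^2(X)\le C_3$ follow from $|Y|\le M$, so $P_\pm\in\zeta_2$. In both cases

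$$m_+(0)=-m_-(0)\ge\frac{\lambda F(0)}{2C_1}\,Mv. \tag{9}$$

*Step 3: their distance.* We use $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/(a+a')$ and (8). The squared Hellinger distance between the two laws of $(W,Y)$ is at most

$$2\int\frac{(\lambda\,\Delta*\Gamma/2)^2}{\lambda\,\tilde b*\Gamma}\le\frac{2\lambda\|\tau\|^2}{1-\alpha}\le\frac{2\lambda}n .$$

So the total variation distance between the two laws of the sample is at most $\sqrt{2\lambda}\le1/4$.

*Step 4: the variance bound for $\nu=1$.* We move the randomness of $Y$ outside $Q'$ into the regression function, by the familiar device of labelling small cells at random. Partition $\mathbb R^d\setminus Q'$ by a grid of side $\ell$. Attach independent variables $U_C$, uniform on $[0,1]$, to the cells $C$. For $u\in C$ put

$$m_{\pm,U}(u)=\begin{cases}M,&U_C\le P_\pm(Y=M\mid X=u),\\-M,&\text{otherwise.}\end{cases}$$

Under $P_{\pm,U}$, let $X$ have density $f$. On $\{X\in Q'\}$ let $Y$ have the same conditional law as under $P_\pm$, and elsewhere let $Y=m_{\pm,U}(X)$. Outside $Q'$ we now have $\varepsilon=0$ and $m^2f=\lambda M^2\tilde b\le\lambda C_4$. Also $\|mf\|_1\le M$. Hence $P_{\pm,U}\in\zeta_1$ for every $U$, and $m(0)$ is unchanged.

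Average $P_{\pm,U}^{\otimes n}$ over $U$. Given $X_1,\dots,X_n$ with no two in the same cell, the responses have the same conditional law as under $P_\pm^{\otimes n}$. Two covariates share a cell with probability at most $n^2C_1\ell^d$, which is below $1/8$ for small $\ell$. The two averaged laws of the observed sample are then within total variation distance $1/2$.

*Step 5: conclusion.* In both cases we have two laws of the sample, each an average of laws from the class, at distance at most $1/2$. Either $\{\hat m\le0\}$ has probability at least $1/4$ under the first, or $\{\hat m>0\}$ has probability at least $1/4$ under the second. The claim follows from (9). ∎

The next lemma lets us prescribe a characteristic function away from the origin.

**Lemma 4** Let $0<a<a'$ and let $q\ge0$ be an integer. There is $\epsilon_0>0$ with the following property. If $\xi\in L^1(\mathbb R^d)$ is real, $\|\xi\|_1\le\epsilon_0$, $\int|u|^q|\xi(u)|\,du<\infty$ and $\mathrm{supp}\,\xi^{ft}\subset\{|t|\le a'\}$, then some probability density $g$ with finite $q$th moment satisfies $g^{ft}=\xi^{ft}$ on $\{|t|\ge a\}$.

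**Proof** Take a Schwartz function $S$ with $S^{ft}=1$ on $\{|t|\le a'\}$. Take a Schwartz probability density $F$ with $\mathrm{supp}\,F^{ft}\subset\{|t|<a\}$. The function $F*(1+|\cdot|)^{-q-d-1}$ is bounded above and below by positive multiples of $(1+|u|)^{-q-d-1}$. So some constant multiple $H$ of it satisfies $H\ge|S|$.

Since $\xi=\xi*S$, the function $g_1=\xi+|\xi|*H$ is nonnegative. With $\epsilon_0=1/(1+\|H\|_1)$, its integral is at most $1$. Put $g=g_1+(1-\int g_1)F$. This density has a finite $q$th moment. Both $H^{ft}$ and $F^{ft}$ vanish on $\{|t|\ge a\}$, so $g^{ft}=\xi^{ft}$ there. ∎

**Lemma 5** Let $z_i$ be real numbers with $z_*:=\sup_i|z_i|<1$, and let $v_i>0$ satisfy $\sum_iv_i<\infty$. There are a probability density $g$ on $\mathbb R^d$, a constant $c'>0$, and boxes $I_i\subset[0,4]^d$ of size $c'v_i$, such that $g^{ft}=z_i$ on $I_i$ for every $i$.

**Proof** We may assume that the $z_i$ are distinct, by adding the weights of equal values and passing to smaller boxes at the end.

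First let $d=1$. For $\eta\in(0,1)$, let $g_0$ be the normal mixture with $g_0^{ft}(t)=e^{-\eta t^2}\cos t$, and put $\varphi=(1-\eta)g_0^{ft}$. Fix $\eta$ so small that $\varphi(\eta)>z_*$ and $\varphi(\pi)<-z_*$. Choose $t_i\in(\eta,\pi)$ with $\varphi(t_i)=z_i$.

We stretch each point $t_i$ into an interval. Let $c>0$ be such that $\epsilon:=c\sum_iv_i\le1/2$, and put

$$l_i=t_i+c\sum_{j:\,t_j<t_i}v_j,\qquad I_i=[l_i,l_i+cv_i],\qquad U=\bigcup_iI_i .$$

The intervals $I_i$ are disjoint, are ordered like the $t_i$, and lie in $[\eta,4]$. The even Lipschitz function

$$\Theta(t)=|t|-\mathrm{Leb}\big(U\cap[0,|t|]\big)$$

equals $t_i$ on $I_i$ and differs from $|t|$ by at most $\epsilon$.

Let $\chi$ be real, smooth and even, equal to $1$ on $[-4,4]$, and supported in $[-5,5]$. Set $\psi=\chi\cdot(\varphi\circ\Theta-\varphi)$. With constants independent of $c$,

$$|\psi|\lesssim\epsilon,\qquad|\psi'(t)|\lesssim\epsilon+1_U(|t|)\quad\text{almost everywhere}.$$

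As $\psi$ is real and even, $\psi=\xi^{ft}$ for a real function $\xi$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\xi\|_1\lesssim\|\psi\|_2+\|\psi'\|_2\lesssim\sqrt\epsilon .$$

For small $c$, Lemma 4 with $q=0$ therefore gives a density $g_1$ with $g_1^{ft}=\psi/\eta$ on $\{|t|\ge\eta\}$. The density $g=(1-\eta)g_0+\eta g_1$ satisfies $g^{ft}=\varphi\circ\Theta$ on $[\eta,4]$. Hence $g^{ft}=z_i$ on $I_i$.

For $d>1$, choose $w\in(0,1)$ with $w^{d-1}>z_*$. Apply the one-dimensional result once to the values $z_i/w^{d-1}$ and once to the single value $w$. The tensor product of the first density with $d-1$ copies of the second has the required property. ∎

We can now prove the main result.

**Theorem 1** Let $\nu\in\{1,2\}$, $0<\theta\le\theta_s$ and $\kappa=2\theta/\nu$. For a nonempty set $A\subset[0,1)$, the following are equivalent:

(a) there is a noise density $g$ on $\mathbb R^d$ with $A\subset\mathcal E_\nu(g,\theta)$;

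(b) $\inf A>1/2$ and $\mathcal H^\kappa(A)=0$.

**Proof** Lemmas 1 and 2 show that (a) implies (b).

Assume (b). Then $Z=z(A)$ is $\mathcal H^\kappa$-null and lies in $[-z_*,0)$ for some $z_*<1$. For each $k\ge1$, cover $Z$ by intervals centred at points of $Z$, with positive radii whose $\kappa$th powers sum to at most $2^{-k}$. List all these intervals as $[z_i-\eta_i,z_i+\eta_i]$. Then $\sum_i\eta_i^\kappa<\infty$, and every point of $Z$ lies in infinitely many of them.

Choose positive $M_i\to\infty$ so slowly that $v_i:=M_i\eta_i^\kappa$ is summable. Take $g$ and $I_i$ from Lemma 5.

Fix $\alpha\in A$. For infinitely many $i$, the function $G_\alpha$ equals on $I_i$ the constant $\alpha(z_i-z(\alpha))$, whose modulus is at most $\eta_i$. A constant is the Fourier transform of a point mass, so $G_\alpha$ is $\eta_i$-small on $I_i$.

Apply Lemma 3 with $n_i=\lfloor(1-\alpha)\eta_i^{-2}\rfloor$, which tends to infinity. For every estimator, the worst-case probability is at least $1/4$ that its squared error is at least a constant times

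$$v_i^\nu=M_i^\nu\eta_i^{2\theta}\asymp M_i^\nu n_i^{-\theta}.$$

Since $M_i\to\infty$, the rate $n^{-\theta}$ is not attainable. ∎

In this construction the loss may grow slowly and is shown only along a subsequence. The next theorem allows moment conditions on the noise and produces a polynomial loss at all large sample sizes.

**Theorem 2** Let $\nu,\theta,\kappa$ be as in Theorem 1, and let $q\ge1$ be an integer.

(a) If $\kappa\le1$, then

$$\max\big\{\dim_H\mathcal E_\nu(g,\theta):\ E|\delta|^q<\infty\big\}=\min\{\kappa,d/q\}.$$

Moreover, one maximizing $g$ has a set of levels of this dimension with the following property. At each of them there is $\theta'<\theta$ such that, for all large $n$,

$$\inf_{\hat m}\sup_{\zeta_\nu}P\big[|\hat m-m(x)|^2\ge n^{-\theta'}\big]\ge\frac14. \tag{10}$$

(b) If $\kappa>1$, that is, $\nu=1$ and $\theta>1/2$, then there are a density $g$ with $E|\delta|^q<\infty$ and an open interval of levels at each of which (10) holds for every $\theta'>1/2$ and all large $n$.

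**Proof** (a) The upper bound follows from Lemmas 1 and 2. For the lower bound we build a characteristic function that is nearly constant on many cubes. The construction is in the spirit of the examples of Whitney [15] and Federer [14] for Sard's theorem.

*Step 1: a self-similar function.* Fix $0<\gamma<\min\{\kappa,d/q\}$. For an integer $k\ge2$ put $R=2k$, $N=k^d$ and $\omega=N^{-1/\gamma}$. Define $\gamma'$ by $R^{-d}=\omega^{\gamma'}$. Then $\gamma'\to\gamma$ as $k\to\infty$, and we can fix $k$ such that

$$\omega R^q<1,\qquad N\omega<1,\qquad\gamma'<\kappa .$$

List the points of $\{0,2,\dots,R-2\}^d$ as $w_0,\dots,w_{N-1}$. The cubes $(w_l+[0,1]^d)/R$ are disjoint modulo $\mathbb Z^d$. So there is a real, smooth, $\mathbb Z^d$-periodic function $\Psi$ that equals $l$ on the $l$th cube. Define

$$\Phi(t)=\sum_{j\ge0}\omega^j\Psi(R^jt),\qquad Z=\Big\{\sum_{j\ge0}l_j\omega^j:\ l_j\in\{0,\dots,N-1\}\Big\}.$$

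By its Fourier series, $\Psi$ is the Fourier transform of a complex measure with finite absolute moments of all orders. Since $\omega R^q<1$, the function $\Phi$ is the transform of a complex measure with finite $q$th absolute moment. Since $N\omega<1$, the set $Z$ is a disjoint union of $N$ copies of itself scaled by $\omega$. Hence $\dim_HZ=\ln N/\ln(1/\omega)=\gamma$.

For $y=\sum_jl_j\omega^j\in Z$ and $J\ge1$, consider the cube

$$I_J(y)=\sum_{j<J}w_{l_j}R^{-j-1}+R^{-J}[0,1]^d\subset[0,1]^d .$$

If $t\in I_J(y)$ and $j<J$, then $R^jt$ lies in the $l_j$th cube modulo $\mathbb Z^d$. Thus on $I_J(y)$,

$$\Phi(t)-y=\sum_{j\ge J}\omega^j\big(\Psi(R^jt)-l_j\big).$$

So $\Phi-y$ is $C\omega^J$-small on $I_J(y)$, with $C$ independent of $J$. This cube has volume $\omega^{\gamma'J}$.

*Step 2: the noise density.* Take $\gamma_i\uparrow\min\{\kappa,d/q\}$, and let $\Phi_i,Z_i,\omega_i,\gamma_i'$ be given by Step 1. Choose cubes $D_i=t_i+\ell_i[0,1]^d$ and real functions $\chi_i\in C_c^\infty$, equal to $1$ on $D_i$, with pairwise disjoint supports in $(1,2)^d$. Pick $y_i>\max Z_i$ and put

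$$\psi_i(t)=\chi_i(t)\Big[\Phi_i\Big(\frac{t-t_i}{\ell_i}\Big)-y_i\Big],\qquad \psi(t)=\sum_ic_i\big(\psi_i(t)+\psi_i(-t)\big).$$

Each $\psi_i$ is the transform of an integrable function with finite $q$th absolute moment. If the $c_i>0$ are small enough, then $\psi=\xi^{ft}$ for a real $\xi$ that satisfies the conditions of Lemma 4 with $a=1$ and $a'=2\sqrt d$. We obtain a density $g$ with finite $q$th moment such that $g^{ft}=c_i\psi_i$ on $D_i$ for every $i$.

*Step 3: the exceptional levels.* For $y\in Z_i$, define $\alpha\in(0,1)$ by $z(\alpha)=c_i(y-y_i)$. On $D_i$,

$$G_\alpha(t)=\alpha c_i\Big[\Phi_i\Big(\frac{t-t_i}{\ell_i}\Big)-y\Big].$$

Translating or dilating a Fourier transform does not change the total variation of its measure. So for each $J$, the function $G_\alpha$ is $C'\omega_i^J$-small on a box in $D_i$ of size $\asymp\omega_i^{\gamma_i'J}$.

For large $n$, take the least $J$ with $C'\omega_i^J\le\sqrt{(1-\alpha)/n}$. The box then has size $\asymp n^{-\gamma_i'/2}$. Lemma 3 gives (10) for every $\theta'>\nu\gamma_i'/2$, and $\nu\gamma_i'/2<\theta$. The levels obtained from $Z_i$ form a set of dimension $\gamma_i$. Their union over $i$ has dimension $\min\{\kappa,d/q\}$.

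(b) Let $\psi\in C_c^\infty$ be real and even, with $\psi(t)=-t_1$ on $[2,4]^d$, where $t_1$ now denotes the first coordinate of $t$. For small $c>0$, Lemma 4 gives a density with finite $q$th moment and $g^{ft}(t)=-ct_1$ on $[2,4]^d$. If $z(\alpha)=-cy$ with $y\in(2,4)$, then $G_\alpha(t)=-\alpha c(t_1-y)$ on that cube.

Take $S\in C_c^\infty(\mathbb R)$ with $S(u)=u$ on $[-1,1]$. For $|t_1-y|\le v$,

$$t_1-y=v\,S\big((t_1-y)/v\big). \tag{11}$$

The right side is the transform of a measure of total variation $O(v)$ carried by the first axis. So for small $v$, the function $G_\alpha$ is $O(v)$-small on $[y-v,y+v]\times[2,4]^{d-1}$, a box of size $v$. Apply Lemma 3 with $v$ equal to a small multiple of $n^{-1/2}$. ∎

Finally, the upper bound does not require knowledge of $s$. We use Lepski's rule [16], applied to the ratio estimators as in [4]. Put

$$\lambda_n=\ln n\cdot\ln\ln n,\qquad\mu_h=\sqrt{\frac{\lambda_n}{nh^d}},\qquad\Omega=\{h=2^{-k}:\ k\ge0,\ \mu_h\le1\}.$$

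Let $\hat h$ be the largest $h\in\Omega$ such that $|\hat m_h-\hat m_{h'}|\le2\mu_{h'}$ for all $h'\in\Omega$ with $h'\le h$. This rule uses neither $s$ nor the constants of the class.

**Theorem 3** Let $g$ be any density, let $\kappa=2\theta_s/\nu$, and let $\alpha\in[0,1)$ lie outside the $\mathcal H^\kappa$-null set $\mathcal N_\kappa(g)$. Then

$$\lim_{n\to\infty}\sup_{\zeta_\nu}P\big[|\hat m_{\hat h}-m(x)|^2\ge(\ln n)\,n^{-\theta_s}\big]=0 .$$

In particular, outside the single Lebesgue-null set $\mathcal N_1(g)$, this holds on $\zeta_2$ for all $s>0$ and on $\zeta_1$ for all $s\le d/2$.

**Proof** Let $h_1$ be the largest power of $2$ not exceeding $(\ln n/n)^{1/(2s+d)}$. It lies in $\Omega$ for large $n$, and $\Omega$ has $O(\ln n)$ elements. By Lemma 1,

$$\sum_{h\in\Omega,\ h\le h_1}P\big[|\hat m_h-m(0)|\ge\mu_h\big]\lesssim\frac1{\lambda_n}\sum_{h\in\Omega,\ h\le h_1}\big(nh^{2s+d}+1+n^{1-\theta_s}h^d\big)\lesssim\frac{\ln n}{\lambda_n}\to0 .$$

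When none of these events occurs, $h_1$ satisfies the condition in the rule, so $\hat h\ge h_1$. Then

$$|\hat m_{\hat h}-m(0)|\le|\hat m_{\hat h}-\hat m_{h_1}|+\mu_{h_1}\le3\mu_{h_1}.$$

Since $\theta_s<1$,

$$\mu_{h_1}^2\asymp(\ln\ln n)(\ln n/n)^{\theta_s}=o\big((\ln n)n^{-\theta_s}\big).$$

The last assertion holds because $\mathcal N_\kappa(g)\subset\mathcal N_1(g)$ for $\kappa\le1$. ∎

**Example** Let $d=1$ and let $g$ have compact support. Then $G_\alpha$ is analytic and tends to $1-\alpha$ along the real line, so it has finitely many real zeros. Suppose that there is one, and let $k$ be the largest multiplicity, attained at $t_0$.

We have $V_\alpha(\eta)\lesssim\eta^{1/k}$ for small $\eta$. By Lemma 1, the rate $n^{-\min\{\theta_s,\,\nu/(2k)\}}$ is attainable on $\zeta_\nu$. Near $t_0$, the function $G_\alpha$ equals $(t-t_0)^k$ times a function in $C_c^\infty$. By (11) it is $O(v^k)$-small on $[t_0-v,t_0+v]$, so Lemma 3 excludes every rate $o(n^{-\nu/(2k)})$.

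For uniform noise on $[-1,1]$ we have $g^{ft}(t)=\sin t/t$. For $\alpha\in[\alpha_*,1)$, we get $k=2$ when $z(\alpha)$ is a local minimum value of this function, and $k=1$ otherwise. Thus for $s>1/2$, no estimator reaches the rate of [4] on $\zeta_1$ at any $\alpha\in[\alpha_*,1)$. On $\zeta_2$, the rate $n^{-\theta_s}$ fails only at the sequence of levels with $k=2$, where the best rate is $n^{-1/2}$.

## 3. Conclusion

For known $\alpha<1$ and known $g$, the condition that $G_\alpha$ has no zeros can be removed at the cost of an $\mathcal H^\kappa$-null set of levels. For the rate $n^{-\theta_s}$, the exponent is $\kappa=4s/(2s+d)$ on the class of [4], and $\kappa=2s/(2s+d)$ when $Em^2(X)$ is bounded. Neither statement can be improved, since every such null set with infimum above $1/2$ is contained in an exceptional set. When $\kappa\le1$, a finite noise moment of integer order $q$ makes the largest possible dimension exactly $\min\{\kappa,d/q\}$. When $\kappa>1$, which happens on $\zeta_1$ for $s>d/2$, no such moment prevents a whole interval of exceptional levels.

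The upper bounds hold for all errors satisfying (2). The lower bounds use errors whose conditional law depends on $X$. On $\zeta_2$ they need only uniformly bounded responses, while on $\zeta_1$ they use the fact that (2) controls no moment above the second. We do not claim them for the narrower model of Gaussian errors independent of $X$.
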